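# Regularity of the Approximate Dual Track and Well-Posedness of ε-Steepest Descent

Claude

*Autonomous unpublished manuscript*

The approximate dual track of a convex function consists of its shortest $\varepsilon$-subgradients along a primal track. For a finite convex function on $R^n$ that attains its minimum, and a fixed $\varepsilon>0$, the shortest $\varepsilon$-subgradient is shown to be of class $W^{1,2}$ along every $C^2$ curve. Conversely, every $W^{1,2}$ curve occurs as a component of it along a segment, for a suitable function. The Hölder exponent $1/2$ cannot be improved even on a $C^\infty$ primal track. Near a minimizer with a primal track and a positive definite $\mathcal U$-Hessian, however, the approximate dual track is Lipschitz uniformly in $\varepsilon$. Although the shortest $\varepsilon$-subgradient need not satisfy a one-sided Lipschitz condition, the $\varepsilon$-steepest descent equation has unique solutions in both directions of time. Its flow maps are bi-Lipschitz on bounded sets, with constants that do not involve the dimension.

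## 1. Introduction

We study the unconstrained problem
$$\min\{f(x)\mid x\in R^n\},\tag{1.1}$$
where, throughout, $f:R^n\to R$ is convex and has a minimizer $\bar x$. For $\varepsilon\ge0$, let $\partial_\varepsilon f(x)$ be the set of all $g$ such that $f(y)\ge f(x)-\varepsilon+\langle g,y-x\rangle$ for every $y$, and put
$$\Gamma_\varepsilon(x)=\arg\min\{\|g\|^2: g\in\partial_\varepsilon f(x)\}.\tag{1.2}$$
The vector $-\Gamma_\varepsilon(x)$ is the direction of $\varepsilon$-steepest descent. It goes back to Bertsekas and Mitter [1], and it is the direction that dual bundle methods approximate [2].

The same vector appears in $\mathcal{VU}$-theory [3]. Mifflin and Sagastizábal [4, 5] follow a smooth primal track $\Theta(u)$ towards $\bar x$, together with the dual track $\Gamma_0(\Theta(u))$, which is $C^1$ near $u=0$ when $0\in\operatorname{ri}\partial f(\bar x)$. To handle inexact data, Lu, Pang, Shen, and Liang [6, (3.2)] introduce an approximate dual track, in which the value $f(\Theta(u))$ is replaced by a lower estimate. When the estimate is off by $\varepsilon$, this track is $\Gamma_\varepsilon(\Theta(u))$. Its regularity is not examined there. We ask how regular it is, and whether one can follow the underlying vector field, that is, whether the equation
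$$\dot x(t)=-\Gamma_\varepsilon(x(t))\tag{1.3}$$
is well posed.

For $\varepsilon>0$, the mapping $\partial_\varepsilon f$ is locally Lipschitz in the Hausdorff distance [7, 8]. A projection is $1/2$-Hölder with respect to the set [9], so $\Gamma_\varepsilon$ is locally $1/2$-Hölder. To our knowledge, this is the best general estimate available, and it yields neither a track of finite length nor uniqueness in (1.3). The Steiner point gives a different selection, which is Lipschitz [10], and the limit of (1.2) as $\varepsilon\downarrow0$ is treated in [11]. Closest to our first question is the theorem of Ross and Witt Nyström [12] that the argmin of a semiconvex, partially strongly convex function is calm and differentiable almost everywhere. Such a statement gives no information on a prescribed null set, such as a track or a trajectory. For vector fields defined by strongly convex programs, uniqueness of trajectories can fail even with smooth data and Slater's condition [13]. For $\varepsilon=0$, the flow is unique forward in time [14], but its trajectories may merge, and they land on identifiable manifolds [15].

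We answer both questions for fixed $\varepsilon>0$. The field $\Gamma_\varepsilon$ is of class $W^{1,2}$ along every $C^2$ curve (Theorem 2.5), and no smaller class will do (Theorem 2.6). Nevertheless, (1.3) generates a flow that is bi-Lipschitz on bounded sets (Theorem 3.4). The reason is that $\Gamma_\varepsilon$ is Lipschitz on each level set of its own norm, while nonconstant trajectories cross these sets at a definite rate. Uniqueness through transversality is an idea found in Bressan [16], and the use of maximal functions in Gronwall's inequality is borrowed from Crippa and De Lellis [17].

Section 2 determines the regularity of the approximate dual track, including an estimate uniform in $\varepsilon$ near a minimizer with a positive definite $\mathcal U$-Hessian. Section 3 treats the flow and its discretization. Section 4 gives a smooth primal track whose approximate dual track is rough for every $\varepsilon>0$.

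## 2. The Approximate Dual Track

### 2.1. The Shortest ε-Subgradient and Its Properties

Let $f^*$ be the conjugate of $f$, and set
$$e(g,x)=f(x)+f^*(g)-\langle g,x\rangle .$$
Then $\partial_\varepsilon f(x)=\{g: e(g,x)\le\varepsilon\}$. If $g\in\partial f(p)$, then $e(g,x)=f(x)-f(p)-\langle g,x-p\rangle$. Unless stated otherwise, $\varepsilon>0$ is fixed, $\Gamma=\Gamma_\varepsilon$, and $\rho(x)=\|\Gamma(x)\|$. Note that $\Gamma(x)=0$ exactly when $f(x)\le f(\bar x)+\varepsilon$.

The first lemma collects standard consequences of duality; compare [2].

**Lemma 2.1.** *For each $x$ there is $\mu=\mu(x)\ge0$, vanishing exactly when $\Gamma(x)=0$, such that*
$$\langle\Gamma(x),g-\Gamma(x)\rangle\ge\mu\,(\varepsilon-e(g,x)),\qquad g\in\operatorname{dom}f^*.\tag{2.1}$$
*Moreover, the following hold:*

(i) *a vector $g\ne0$ equals $\Gamma(x)$ if and only if $e(g,x)=\varepsilon$ and $g\in\partial f(x-\lambda g)$ for some $\lambda>0$; one may take $\lambda=1/\mu$;*

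(ii) *each $\xi\in\partial f(x)$ satisfies $\mu\varepsilon\le\langle\Gamma(x),\xi-\Gamma(x)\rangle$, $\|\xi-\Gamma(x)\|\le\|\xi\|$, and $\mu\varepsilon\le\rho(x)\|\xi\|$;*

(iii) *$\rho(x)^2\le\mu\,(f(x)-f(\bar x)-\varepsilon)$ and $\rho(x)\le\mu\|x-\bar x\|$.*

*Proof.* If $\Gamma(x)=0$, take $\mu=0$. Otherwise, use Slater's condition, which holds because $e(\xi,x)=0<\varepsilon$. By [18, Section 28], there is $\mu\ge0$ such that $\Gamma(x)$ minimizes $\frac12\|g\|^2+\mu e(g,x)$ over $\operatorname{dom}f^*$ and $\mu e(\Gamma(x),x)=\mu\varepsilon$. The first-order condition is (2.1).

Taking $g=\xi$ gives the first inequality in (ii). The second follows by expanding $\|\xi\|^2=\|(\xi-\Gamma(x))+\Gamma(x)\|^2$, and the third follows from the first two.

Taking $g=0$ gives the first inequality in (iii), and hence $\mu>0$ when $\Gamma(x)\neq0$. The second follows from $f(x)-f(\bar x)-\varepsilon\le\langle\Gamma(x),x-\bar x\rangle$.

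When $\mu>0$, (2.1) says that $x-\Gamma(x)/\mu\in\partial f^*(\Gamma(x))$, which proves necessity in (i). Conversely, let $g$ satisfy the conditions of (i), and put $p=x-\lambda g$. For every $g'\in\partial_\varepsilon f(x)$,
$$f(x)-\varepsilon-\lambda\langle g',g\rangle\le f(p)=f(x)-\varepsilon-\lambda\|g\|^2 .$$
Thus $\langle g',g\rangle\ge\|g\|^2$, so $g=\Gamma(x)$. □

**Remark 2.2.** Suppose that $K$ bounds the norms of the subgradients of $f$ on a set $B$ containing $\bar x$. The function $f_K(x)=\inf_y\{f(y)+K\|x-y\|\}$ is convex, $K$-Lipschitz, minimized at $\bar x$, and equal to $f$ on $B$. For $x\in B$ one has $\partial_\varepsilon f_K(x)=\partial_\varepsilon f(x)\cap\{\|g\|\le K\}$. Hence $f$ and $f_K$ have the same $\Gamma$ on $B$, and results for Lipschitz functions apply to every $f$ on bounded sets.

When $f$ is $K$-Lipschitz, we write
$$M=K^2/\varepsilon,\qquad q(x)=\mu(x)\,(\xi(x)-\Gamma(x)),$$
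where $\xi(x)\in\partial f(x)$ is any selection. Lemma 2.1(ii) gives $\mu(x)\le K\rho(x)/\varepsilon\le M$ and $\|q(x)\|\le M\rho(x)$.

**Lemma 2.3.** *Assume that $f$ is $K$-Lipschitz. Then, for all $x$ and $y$,*

(i) $|\rho(y)-\rho(x)|\le2M\|y-x\|$;

(ii) *if $\rho(y)=\rho(x)$, then $\|\Gamma(y)-\Gamma(x)\|\le M\|y-x\|$;*

(iii) $\frac12\rho(y)^2-\frac12\rho(x)^2\ge\langle q(x),y-x\rangle+\frac14\|\Gamma(y)-\Gamma(x)\|^2-M^2\|y-x\|^2$.

*In particular, $\Gamma$ is continuous.*

*Proof.* Put $D=\Gamma(y)-\Gamma(x)$ and
$$a=f(y)-f(x)-\langle\Gamma(y),y-x\rangle,\qquad a'=f(x)-f(y)-\langle\Gamma(x),x-y\rangle .$$
Since $e(\Gamma(y),x)=e(\Gamma(y),y)-a\le\varepsilon-a$, (2.1) and symmetry give
$$\langle\Gamma(x),D\rangle\ge\mu(x)a,\qquad-\langle\Gamma(y),D\rangle\ge\mu(y)a'.\tag{2.2}$$

(i) We have
$$\rho(x)(\rho(x)-\rho(y))\le-\langle\Gamma(x),D\rangle\le2K\mu(x)\|y-x\|\le2M\rho(x)\|y-x\|.$$
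Hence $\rho(x)-\rho(y)\le2M\|y-x\|$, which is also true if $\rho(x)=0$. Now exchange $x$ and $y$.

(ii) Both left-hand sides in (2.2) equal $-\frac12\|D\|^2$. If $D\ne0$, then $a$ and $a'$ are negative, and adding gives
$$\|D\|^2\le-M(a+a')=M\langle D,y-x\rangle .$$

(iii) Since $a\ge\langle\xi(x)-\Gamma(y),y-x\rangle$, (2.2) gives
$$\tfrac12\rho(y)^2-\tfrac12\rho(x)^2=\langle\Gamma(x),D\rangle+\tfrac12\|D\|^2\ge\langle q(x),y-x\rangle-\mu(x)\langle D,y-x\rangle+\tfrac12\|D\|^2 .$$
It remains to use $\mu(x)\langle D,y-x\rangle\le\frac14\|D\|^2+M^2\|y-x\|^2$. Continuity follows from (i) and (iii). □

### 2.2. Regularity along a Track

Let $\mathcal V=\operatorname{lin}\partial f(\bar x)$ and $\mathcal U=\mathcal V^\perp$.

**Definition 2.4.** A *primal track* is a $C^2$ map $\Theta(u)=\bar x+u\oplus v(u)$, defined on an open ball about $0$ in $\mathcal U$, with $v(u)\in\mathcal V$ and $v(0)=0$, such that

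(i) $v(u)$ minimizes $v\mapsto f(\bar x+u\oplus v)-\langle g,v\rangle$ over $\mathcal V$, for all $g$ in a fixed neighborhood of $0$ in $\mathcal V$;

(ii) the $\mathcal U$-Lagrangian $L_0=f\circ\Theta$ is $C^2$.

The map $\Gamma_\varepsilon\circ\Theta$ is the *approximate dual track*, and $\nabla^2L_0(0)$ is the *$\mathcal U$-Hessian*.

The tracks of [5, 6] have these properties when $0\in\operatorname{ri}\partial f(\bar x)$. The next theorem uses only the smoothness of $\Theta$.

**Theorem 2.5.** *Assume that $f$ is $K$-Lipschitz. Let $c$ be a Lipschitz curve on an interval of length $T$, whose derivative has finite total variation $V$. Put $S=\sup\|\dot c\|$ and $P=\max\rho(c(t))$. Then $\gamma=\Gamma\circ c$ belongs to $W^{1,2}$, and*
$$\int\|\dot\gamma\|^2\,dt\le2MP(2S+V)+4M^2S^2T.\tag{2.3}$$
*Consequently, for every $f$, the field $\Gamma$ is $W^{1,2}$ along every compact $C^2$ arc, and both $\Gamma$ and every approximate dual track belong to $W^{1,2}_{\rm loc}$.*

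*Proof.* Adding Lemma 2.3(iii) to the same inequality with $x$ and $y$ exchanged gives
$$\|\Gamma(y)-\Gamma(x)\|^2\le2\langle q(y)-q(x),y-x\rangle+4M^2\|y-x\|^2.\tag{2.4}$$
Take a uniform partition $t_0<\dots<t_N$ with step $h$. Put $q_j=q(c(t_j))$ and $d_j=(c(t_{j+1})-c(t_j))/h$. The $d_j$ are averages of $\dot c$ over consecutive intervals, so $\|d_j\|\le S$ and $\sum_j\|d_j-d_{j-1}\|\le V$. Also $\|q_j\|\le MP$. By (2.4) and summation by parts,
$$\sum_j\frac{\|\gamma(t_{j+1})-\gamma(t_j)\|^2}{h}\le2\sum_j\langle q_{j+1}-q_j,d_j\rangle+4M^2S^2T\le2MP(2S+V)+4M^2S^2T .$$
The left-hand side is the integral of the squared derivative of the piecewise linear interpolant of $\gamma$. These interpolants converge uniformly to $\gamma$, so weak lower semicontinuity gives (2.3).

For the last assertions, use Remark 2.2, and apply (2.3) to coordinate segments and to their images under $\Theta$. The bounds are locally uniform, so Fubini's theorem applies. □

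For a curve $z\in W^{1,2}(I)$, let $\omega_z(t)$ be the supremum of the mean values of $\|\dot z\|$ over the subintervals of $I$ containing $t$. Then
$$\|z(r)-z(s)\|\le\omega_z(t)|r-s|\quad\text{for }t\text{ between }r\text{ and }s,\qquad\|\omega_z\|_{L^2}\le C_0\|\dot z\|_{L^2}.\tag{2.5}$$
The second inequality is the Hardy–Littlewood maximal theorem [19, Chapter I], and $C_0$ is an absolute constant.

We now show that Theorem 2.5 identifies the exact regularity class along segments.

**Theorem 2.6.** *Let $\varepsilon>0$ and $a\in W^{1,2}([0,1];R^m)$. There exist a Lipschitz convex function $f$ on $R\times R^m$, attaining its minimum, and a scalar function $b$, such that*
$$\Gamma_\varepsilon(s,0)=(b(s),a(s)),\qquad0\le s\le1.$$

*Proof.* Define $\phi\in C^1[0,1]$ by $\phi(0)=0$, $\phi'(0)=1$, and $\phi''=2(1+\omega_a^2)\in L^1$. By (2.5) and Taylor's formula,
$$\phi(r)-\phi(s)-\phi'(s)(r-s)\ge(r-s)^2+\|a(r)-a(s)\|^2=:Q(r,s).\tag{2.6}$$
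For a large number $N$, put
$$b(s)=\bigl(N^2+2\phi(s)-\|a(s)\|^2\bigr)^{1/2},\qquad G(s)=(b(s),a(s)),\qquad A=N+\varepsilon/2,$$
$$\nu(s)=\frac{\phi'(s)}{A-b(s)},\qquad x(s)=(s,0),\qquad p(s)=x(s)-\frac{G(s)}{\nu(s)} .$$
As $N\to\infty$, the following hold uniformly in $r$ and $s$: $A-b(s)\to\varepsilon/2$, the number $\nu(s)$ stays between two positive constants, and $|b(r)-b(s)|=O(1/N)\,Q(r,s)^{1/2}$.

Consider the affine functions
$$\ell(y)=\varepsilon+Ay_1,\qquad\ell_s(y)=As+\langle G(s),y-x(s)\rangle .$$
For $N$ large, they satisfy three inequalities. First,
$$\ell(x(s))-\ell_r(x(s))=\varepsilon-(A-b(r))(r-s)\ge0 .$$
Second,
$$\nu(s)\bigl[\ell_s(p(s))-\ell(p(s))\bigr]=b(s)(A-b(s))-\|a(s)\|^2-\nu(s)\varepsilon\ge0 .$$
Third, since $\frac12\|G\|^2=\frac12N^2+\phi$, (2.6) gives
$$\begin{aligned}\nu(s)\bigl[\ell_s(p(s))-\ell_r(p(s))\bigr]&=\langle G(s),G(r)-G(s)\rangle-\nu(s)(A-b(r))(r-s)\\&=\phi(r)-\phi(s)-\phi'(s)(r-s)-\tfrac12\|G(r)-G(s)\|^2\\&\qquad+\nu(s)(b(r)-b(s))(r-s)\\&\ge\bigl(\tfrac12-O(1/N)\bigr)Q(r,s)\ge0 .\end{aligned}$$

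Fix such an $N$, and let $f=\max\{\ell,\ \max_s\ell_s,\ -C\}$, where $C$ is so large that the constant is inactive at all the points $x(s)$ and $p(s)$. This function is convex and Lipschitz, and it attains the value $-C$ far out on the negative first axis.

The three inequalities give $f(x(s))=\ell_s(x(s))+\varepsilon$ and $f(p(s))=\ell_s(p(s))$. Thus $G(s)\in\partial f(p(s))$ and $e(G(s),x(s))=\varepsilon$. Lemma 2.1(i) yields $\Gamma_\varepsilon(x(s))=G(s)$. □

**Remark 2.7.** Take $m=1$ and $a(s)=1\pm s^{2/3}$. Then $b(s)-b(0)\sim\mp s^{2/3}/b(0)$ as $s\downarrow0$, so
$$\langle\Gamma(x(s))-\Gamma(x(0)),\,x(s)-x(0)\rangle\sim\mp\|x(s)-x(0)\|^{5/3}/b(0).$$
Already in the plane, therefore, (1.3) can violate the one-sided Lipschitz and Osgood conditions in either direction of time.

### 2.3. Tracks with a Positive Definite 𝒰-Hessian

The bound (2.3) deteriorates as $\varepsilon\downarrow0$. Under the usual second-order condition there is a stronger local estimate, which does not.

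**Theorem 2.8.** *Assume that $f$ has a primal track $\Theta$ with a positive definite $\mathcal U$-Hessian. Then there exist $r_0>0$ and $C$ such that*
$$\|\Gamma_\varepsilon(\Theta(u))-\Gamma_{\varepsilon'}(\Theta(u'))\|\le C\bigl(\|u-u'\|+|\sqrt\varepsilon-\sqrt{\varepsilon'}|\bigr)\tag{2.7}$$
*whenever $\|u\|,\|u'\|<r_0$ and $\varepsilon,\varepsilon'\ge0$.*

*Proof.* Let $J$ be the Jacobian of $\Theta$. The letters $c$ and $C$ denote positive constants independent of $u$ and $\varepsilon$.

We first describe $f^*$ near $0$. For small $g$, the function $w\mapsto L_0(w)-\langle g,\Theta(w)\rangle$ has a uniformly positive definite Hessian $H$ on a fixed ball about $0$. By the implicit function theorem, it has an interior minimizer $w(g)$, which is $C^1$ in $g$ and is characterized by $\nabla L_0(w)=J(w)^Tg$.

By Definition 2.4(i), the point $\Theta(w(g))$ minimizes $f-\langle g,\cdot\rangle$ locally, hence globally. So $\Theta\circ w$ is a $C^1$ selection of $\partial f^*$. Consequently $f^*$ is $C^2$ near $0$, with
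$$\nabla f^*(g)=\Theta(w(g)),\qquad\Sigma:=\nabla^2f^*(g)=JH^{-1}J^T .$$
The matrix $\Sigma$ vanishes on the normal space $\mathcal N=\ker J(w(g))^T$, and its eigenvalues on $\mathcal N^\perp$ lie in $[c,C]$. Also $w(\nabla L_0(u)\oplus0)=u$ for small $u$, so $\nabla L_0(u)\oplus0\in\partial f(\Theta(u))$. Hence, for $r_0$ small, all the vectors $\Gamma_\varepsilon(\Theta(u))$ lie in the region just described.

Let $\Omega=\{(u,\varepsilon):\|u\|<r_0,\ 0<\varepsilon<L_0(u)-L_0(0)\}$. On $\Omega$, put $x=\Theta(u)$, $g=\Gamma_\varepsilon(x)\ne0$, and $\rho=\|g\|$. By Lemma 2.1(i), $g$ is characterized by the existence of $\lambda>0$ with
$$\lambda g+\nabla f^*(g)=\Theta(u),\qquad f^*(g)+L_0(u)-\langle g,\Theta(u)\rangle=\varepsilon .$$
The Jacobian of this system in $(g,\lambda)$ is invertible, because $\lambda I+\Sigma$ is positive definite and $g\ne0$. Thus $(g,\lambda)$ is $C^1$ on $\Omega$. With $Z=(\lambda I+\Sigma)^{-1}$, differentiation along a path gives
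$$\dot g=Z\dot x-\dot\lambda Zg,\qquad\lambda\langle g,\dot g\rangle=\langle\nabla L_0(u)-J(u)^Tg,\dot u\rangle-\dot\varepsilon .\tag{2.8}$$

Put $w=w(g)$ and $d=\|x-\Theta(w)\|=\lambda\rho$, so that $\|u-w\|\le d$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$. Taylor expansion at $w$ gives
$$\|\Pi(\lambda g)\|\le Cd^2,\quad\|\Pi\dot x\|\le Cd\|\dot u\|,\quad\|\nabla L_0(u)-J(u)^Tg\|\le Cd,\quad\varepsilon\le Cd^2 .$$
Both $\rho$ and $d$ are bounded, so $\rho\le C/(1+\lambda)$. Splitting vectors along $\mathcal N^\perp$ and $\mathcal N$, we obtain
$$\|Z\dot x\|\le C\|\dot u\|,\qquad\|Zg\|\le\frac{\rho}{\lambda+c}+C\rho^2\le\frac{C\rho}{1+\lambda},\qquad\langle g,Zg\rangle\ge\frac{c\rho^2}{1+\lambda}.$$
By (2.8),
$$|\dot\lambda|\,\langle g,Zg\rangle=|\langle g,Z\dot x\rangle-\langle g,\dot g\rangle|\le C\rho\|\dot u\|+|\dot\varepsilon|/\lambda .$$
It follows that
$$\|\dot g\|\le C\bigl(\|\dot u\|+|\dot\varepsilon|/d\bigr)\le C\bigl(\|\dot u\|+|\dot\varepsilon|/\sqrt\varepsilon\bigr).$$

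For $\varepsilon>0$, the track vanishes outside $\Omega$, and it is continuous across the boundary of $\Omega$ by Lemma 2.1(ii) and (iii). Integrating along segments in the variables $(u,\sqrt\varepsilon)$ proves (2.7) for $\varepsilon,\varepsilon'>0$. Finally, $\Gamma_\varepsilon(x)\to\Gamma_0(x)$ as $\varepsilon\downarrow0$, since the compact sets $\partial_\varepsilon f(x)$ decrease to $\partial f(x)$. □

**Remark 2.9.** With $\varepsilon'=0$ and $u'=u$, (2.7) places the approximate dual track within $C\sqrt\varepsilon$ of the exact one. This order is attained by $f(x)=x^2/2$, for which $\Gamma_\varepsilon(x)=\max\{x-\sqrt{2\varepsilon},0\}$ when $x\ge0$.

## 3. Approximate Steepest Descent

No primal track is assumed in this section. A solution of (1.3) means a $C^1$ curve satisfying the equation. The letter $C$ denotes constants depending only on $K$, $\varepsilon$, $R$, and $T$, and in particular not on $n$.

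### 3.1. Trajectories and Their Properties

In this subsection $f$ is $K$-Lipschitz, $\|x_0-\bar x\|\le R$, and $I=[-T-1,T+1]$.

**Lemma 3.1.** *Along a solution of (1.3), either $\rho(x(t))$ vanishes identically, or it never vanishes and*
$$-2M\le\frac{d}{dt}\log\rho(x(t))\le-\frac{\varepsilon}{\|x(t)-\bar x\|^2}\qquad\text{for almost every }t.\tag{3.1}$$

*Proof.* By Lemma 2.3(i), $\rho\circ x$ is Lipschitz and $|(\rho\circ x)'|\le2M\,\rho\circ x$. This gives the alternative and the lower bound.

At a time $t$ of differentiability, apply Lemma 2.3(iii) to $x(t)$ and $x(t-h)$, divide by $h>0$, and let $h\downarrow0$. Together with Lemma 2.1(ii) and (iii), this gives
$$\frac{d}{dt}\,\frac{\rho^2}{2}\le\langle q,\dot x\rangle=-\mu\langle\xi-\Gamma,\Gamma\rangle\le-\mu^2\varepsilon\le-\frac{\varepsilon\rho^2}{\|x-\bar x\|^2}.\qquad\square$$

**Lemma 3.2.** *There is a solution of (1.3) on $I$ with $x(0)=x_0$ such that $\dot x\in W^{1,2}(I)$ and $\|\ddot x\|_{L^2(I)}\le C\rho(x_0)$.*

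*Proof.* Let $c$ be the Euler polygon on $I$ with step $h=(T+1)/N$, constructed from $x_0$ in both directions of time. By Theorem 2.5, the number $E=\int_I\|(\Gamma\circ c)'\|^2$ is finite.

The values of $-\dot c$ are values of $\Gamma$ at the vertices. In the notation of Theorem 2.5, we therefore have $S\le P$ and
$$V\le\int_I\|(\Gamma\circ c)'\|\le\sqrt{|I|E}.$$
Then (2.3) gives
$$E\le4MP^2+2MP\sqrt{|I|E}+4M^2P^2|I|,\qquad\text{whence}\qquad E\le(8M+12M^2|I|)P^2 .$$

The polygons are $K$-Lipschitz and $\Gamma$ is continuous. So, as $N\to\infty$, a subsequence converges uniformly to a solution $x$, and $\Gamma\circ c\to-\dot x$ uniformly. Along this subsequence, $P\to\max_I\rho(x(t))\le e^{2M|I|}\rho(x_0)$ by Lemma 3.1. Weak lower semicontinuity completes the proof. □

The next lemma replaces the missing Lipschitz condition.

**Lemma 3.3.** *Let $x$ be the solution given by Lemma 3.2. There is a function $\kappa$ with $\|\kappa\|_{L^2(-T,T)}\le C$ such that*
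$$\|\Gamma(y)-\Gamma(x(t))\|\le\kappa(t)\|y-x(t)\|\qquad\text{for all }|t|\le T\text{ and all }y\ne x(t).\tag{3.2}$$

*Proof.* If $\rho(x_0)=0$, then $x$ is constant, and Lemma 2.3(i) allows $\kappa=2M$. Suppose that $\rho(x_0)>0$, and put
$$\theta=\min\{1,\ \varepsilon/(R+K(T+1))^2\}.$$
By Lemma 3.1, $\log\rho(x(\cdot))$ decreases on $I$ at a rate of at least $\theta$, and any two values of $\rho(x(\cdot))$ on $I$ have a ratio of at most $C$. Fix $t$ and $y$, and write $\delta=\|y-x(t)\|$ and $\rho=\rho(x(t))$.

If $4M\delta\ge\theta\rho$, then Lemma 2.3(i) gives
$$\|\Gamma(y)-\Gamma(x(t))\|\le2\rho+2M\delta\le C\delta .$$

If $4M\delta<\theta\rho$, the same lemma gives $|\rho(y)/\rho-1|\le2M\delta/\rho<1/2$. Hence $|\log(\rho(y)/\rho)|\le4M\delta/\rho<\theta$, and there is $s\in I$ with
$$\rho(x(s))=\rho(y),\qquad|s-t|\le\frac{4M\delta}{\theta\rho}<1 .$$
The speed of $x$ is at most $C\rho$, so $\|x(s)-x(t)\|\le C\delta$. Now Lemma 2.3(ii) applies to $y$ and $x(s)$, and gives
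$$\|\Gamma(y)-\Gamma(x(s))\|\le M\|y-x(s)\|\le C\delta .$$
By (2.5) with $z=\dot x$,
$$\|\Gamma(x(s))-\Gamma(x(t))\|\le\omega_{\dot x}(t)|s-t|\le C\,\omega_{\dot x}(t)\,\delta/\rho(x_0).$$

Thus (3.2) holds with $\kappa=C(1+\omega_{\dot x}/\rho(x_0))$. Its $L^2$ norm is bounded by (2.5) and Lemma 3.2. □

### 3.2. The Flow and Its Limit

We return to an arbitrary convex $f$ with a minimizer $\bar x$.

**Theorem 3.4.** *Let $\varepsilon>0$. Then the following hold:*

(i) *for every $x_0$, (1.3) has a solution $X_t(x_0)$ on $[0,\infty)$ starting at $x_0$, and two solutions that agree at one time agree on their whole common interval;*

(ii) *if $K$ bounds the subgradients of $f$ on the ball $B=\{x:\|x-\bar x\|\le R\}$, then*
$$C^{-1}\|x_0-y_0\|\le\|X_t(x_0)-X_t(y_0)\|\le C\|x_0-y_0\|\tag{3.3}$$
*for all $x_0,y_0\in B$ and $0\le t\le T$, where $C=C(K,\varepsilon,R,T)$;*

(iii) *if $f$ is Lipschitz, then solutions exist for all $t\in R$, and the maps $X_t$ form a group of homeomorphisms of $R^n$.*

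*Proof.* Assume first that $f$ is $K$-Lipschitz. Let $x$ be the solution of Lemma 3.2, and let $y$ be any solution on a subinterval of $[-T,T]$. By (3.2),
$$\Bigl|\frac{d}{dt}\|y-x\|\Bigr|\le\kappa(t)\|y-x\|\qquad\text{almost everywhere}.$$
By Gronwall's inequality, used in both directions of time, the values of $\|y-x\|$ at any two times differ by a factor of at most $\exp\|\kappa\|_{L^1}$. Since $T$ is arbitrary and the equation is autonomous, this proves (i)–(iii) for Lipschitz $f$.

In general, whenever $\Gamma(x)\ne0$,
$$\langle\Gamma(x),x-\bar x\rangle\ge f(x)-\varepsilon-f(\bar x)>0 .$$
Thus $\|x(t)-\bar x\|$ is nonincreasing along solutions, and $B$ is forward invariant. This applies both to $f$ and to the function $f_K$ of Remark 2.2, whose fields agree on $B$. Existence and (ii) follow. Uniqueness follows because two solutions on a compact interval lie in some such ball. □

**Theorem 3.5.** *Let $\varepsilon>0$. Then the following hold.*

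(i) *If $f(x_0)>f(\bar x)+\varepsilon$ and $R=\|x_0-\bar x\|$, then $x(t)=X_t(x_0)$ satisfies*
$$0<\rho(x(t))\le\rho(x_0)e^{-\varepsilon t/R^2},$$
*and it converges to a point $x_\infty$ with $f(x_\infty)=f(\bar x)+\varepsilon$. Its unit tangent converges to $(p_\infty-x_\infty)/\|p_\infty-x_\infty\|$, where $p_\infty$ is the exact minimizer nearest to $x_\infty$.*

(ii) *If $\mathcal Z$ is a Borel set of measure zero, then for almost every $x_0$ the set $\{t\ge0:X_t(x_0)\in\mathcal Z\}$ has measure zero. This applies to a primal track when $\mathcal V\ne\{0\}$.*

*Proof.* (i) The trajectory stays in $B$, so the estimate follows from Lemma 3.1 and Remark 2.2. The trajectory therefore has finite length and a limit $x_\infty$, with $\Gamma(x_\infty)=0$. Since $\Gamma(x(t))\ne0$ for all $t$, we get $f(x_\infty)=f(\bar x)+\varepsilon$.

By Lemma 2.1(i), $p=x-\Gamma(x)/\mu$ is the proximal point of $x=x(t)$ with parameter $\mu=\mu(x)$. Hence
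$$f(p)+\tfrac\mu2\|p-x\|^2\le f(\bar x)+\tfrac\mu2\|p_\infty-x\|^2 .$$
Here $0<\mu\le K\rho(x)/\varepsilon\to0$. So $\|p-x\|\le\|p_\infty-x\|$ and $f(p)\to f(\bar x)$, which forces $p\to p_\infty$. It remains to note that $\dot x=\mu(p-x)$.

(ii) By (3.3), the inverse of $X_t$ on $X_t(B)$ is Lipschitz. Thus $X_t^{-1}(\mathcal Z)$ has measure zero for each $t$, and Fubini's theorem applies. □

**Remark 3.6.** If $\varepsilon=0$, the lower bound in (3.3) and Theorem 3.5(ii) both fail, as $f(x)=|x|$ shows. For this function and $\varepsilon>0$, one has $\Gamma_\varepsilon(x)=1-\varepsilon/x$ on $[\varepsilon,\infty)$. The right derivative of $X_T$ at the rest point $\varepsilon$ is then $e^{-T/\varepsilon}$, so the constant in (3.3) must depend on $\varepsilon$.

### 3.3. Discretization and Convergence Analysis

**Algorithm 3.7.**

*Step 0.* Choose $x_0\in R^n$, $\varepsilon>0$, a step size $h\in(0,1]$, and a tolerance $\delta\ge0$. Set $k=0$.

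*Step 1.* Compute $s_k$ with $\|s_k-\Gamma_\varepsilon(x_k)\|\le\delta$.

*Step 2.* Set $x_{k+1}=x_k-hs_k$, increase $k$ by one, and return to Step 1.

By the projection inequality, Step 1 accepts any $s_k\in\partial_\varepsilon f(x_k)$ with $\|s_k\|^2\le\rho(x_k)^2+\delta^2$. Despite the roughness of the field, the method has the same order of accuracy as Euler's method for a Lipschitz field.

**Theorem 3.8.** *Assume that $f$ is $K$-Lipschitz and $\|x_0-\bar x\|\le R$. Then the iterates of Algorithm 3.7 satisfy*
$$\|x_k-X_{kh}(x_0)\|\le C(h+\delta)\qquad\text{for }kh\le T,$$
*where $C=C(K,\varepsilon,R,T)$.*

*Proof.* Let $c$ be the polygon through the iterates, and let $x(t)=X_t(x_0)$. For almost every $t\in(kh,(k+1)h)$ with $t\le T$, (3.2) gives
$$\|\dot c(t)-\dot x(t)\|\le\delta+\kappa(t)\|x_k-x(t)\|\le\delta+\kappa(t)\bigl(\|c(t)-x(t)\|+h(K+\delta)\bigr).$$
Since $\|\kappa\|_{L^1}\le C$, Gronwall's inequality gives the result. □

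## 4. An Illustrative Example

The functions in Theorem 2.6 are nonsmooth, and the segment used there need not be a primal track. The following example shows that smoothness along a primal track does not remove the roughness.

**Theorem 4.1.** *There is a convex function on $R^3$ with a primal track defined on all of $\mathcal U$, such that $\Theta$, $L_0$, and the exact dual track are $C^\infty$, and the following holds. For every $\varepsilon>0$, the restriction of the approximate dual track to a certain segment is not Hölder continuous with any exponent greater than $1/2$. In particular, this restriction is not in $W^{1,p}$ for any $p>2$.*

*Proof.* Let $\alpha(\tau)=e^{-1/|\tau|}$, with $\alpha(0)=0$. Define $\beta$ by $\beta(0)=\beta'(0)=0$ and $\beta''=2(\alpha')^2+\frac12(\alpha'')^2$. Put
$$F(y)=y_1+\tfrac12(1+y_1^2)y_2^2+y_2\,\alpha(y_1)+\beta(y_1),\qquad y\in R^2 .$$
For $|y_1|\le1/4$, the second derivatives satisfy $F_{22}\ge1$ and
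$$F_{11}=y_2^2+y_2\alpha''+\beta''\ge\tfrac12y_2^2+2(\alpha')^2\ge(2y_1y_2+\alpha')^2=F_{12}^2 .$$
So $F$ is convex on this strip.

Let $\psi$ be smooth, compactly supported, and equal to $1$ for $\|y\|\le1/4$. Let $\zeta$ be smooth and convex, with $\zeta=0$ on $(-\infty,1/64]$ and $\zeta'>0$ elsewhere. For $A$ large, the function
$$f_0(y)=\psi(y)F(y)+A\zeta(\|y\|^2)$$
is smooth, convex, and coercive, and it equals $F$ for $\|y\|\le1/8$.

Set $f(y,z)=f_0(y)+|z|$. At a minimizer $\bar x$ we have $\mathcal U=R^2\times\{0\}$, and $\Theta(u)=\bar x+u$ is a primal track. Since $\partial_\varepsilon f(y,0)=\partial_\varepsilon f_0(y)\times[-1,1]$, it suffices to study the field $\Gamma_\varepsilon$ of $f_0$.

The function $\chi(s)=f_0(s,0)-s$ is convex and equals $\beta$ near $0$. Hence $\chi'>0$ on $(0,\infty)$, and there is a unique $s_\varepsilon>0$ with $\chi(s_\varepsilon)=\varepsilon$. Since $\nabla f_0(0)=(1,0)$, Lemma 2.1(i) gives $\Gamma_\varepsilon(s_\varepsilon,0)=(1,0)$.

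For small $\tau>0$ and $\lambda\in[s_\varepsilon/2,2s_\varepsilon]$, put
$$p=\Bigl(\tau,\ -\frac{\lambda\alpha(\tau)}{1+\lambda(1+\tau^2)}\Bigr),\qquad G=\nabla f_0(p),\qquad\eta=\tau^{-8}\alpha(\tau)^2 .$$
Direct calculation gives, uniformly in $\lambda$,
$$G_2=\frac{\alpha(\tau)}{1+\lambda(1+\tau^2)},\qquad G_1=1+O(\eta),\qquad f_0(p)=\tau+O(\eta).$$
Therefore $p+\lambda G=(s,0)$, where $s=\tau+\lambda G_1$, and
$$e(G,(s,0))=f_0(s,0)-f_0(p)-\lambda\|G\|^2=\chi(s)+O(\eta).$$

For small $\tau$, this quantity is below $\varepsilon$ at $\lambda=s_\varepsilon/2$ and above $\varepsilon$ at $\lambda=2s_\varepsilon$. Choose $\lambda$ so that it equals $\varepsilon$. Then $\Gamma_\varepsilon(s,0)=G$ by Lemma 2.1(i), and $\chi(s)-\chi(s_\varepsilon)=O(\eta)$. Consequently, for some $c>0$,
$$|s-s_\varepsilon|=O\bigl(\tau^{-8}\alpha(\tau)^2\bigr),\qquad\|\Gamma_\varepsilon(s,0)-\Gamma_\varepsilon(s_\varepsilon,0)\|\ge G_2\ge c\,\alpha(\tau).$$
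Letting $\tau\downarrow0$ excludes every Hölder exponent greater than $1/2$. The last assertion follows because $W^{1,p}$ functions on an interval are Hölder continuous with exponent $1-1/p$. □

The rough points in this example stay away from $\bar x$, so there is no conflict with the local estimate of Theorem 2.8. By Theorem 3.4, the $\varepsilon$-steepest descent trajectories through these points are still unique in both directions of time.
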